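# Upper and lower bounds on training set reduction for the Gaussian kernel pinball support vector machine in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel convex hull methods train a pinball loss support vector machine (pin-SVM) on a small subset of the data. We ask how small any weighted subset can be if it preserves the whole training objective within a factor $1\pm\rho$. The data lie in $[0,1]^d$, the kernel is Gaussian, and the dimension and kernel width are fixed. Let $\tau\in[0,1]$ be the pinball parameter, $C\ge1$ the regularization parameter and $p>0$ the fraction of the smaller class. Put $\theta=\max\{\tau,\min\{1/C,\sqrt{p/C}\}\}$. We prove that $(\rho^2\theta)^{-d/(d+2)}$ points always suffice, up to a factor polylogarithmic in $C/(p\rho)$. For $\rho$ below a constant $\rho_0$, we construct datasets that require a constant times $\min\{(\rho^2\theta)^{-d/(d+2)},\theta^{-d/3}\}$ points. The bounds agree up to the polylogarithmic factor when $\rho_0\theta^{(d-1)/6}\le\rho\le\rho_0$.

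**Keywords** Support vector machine · Pinball loss · Kernel convex hull · Coreset · Lower bound

## 1 Introduction

Network traffic datasets contain many flows, few features and very unequal classes. A kernel SVM for such data is usually trained on a selected subset. Gu et al. [1] proposed SKCHO-SVM, which trains a pin-SVM [2] on the vertices of an approximate convex hull in the Gaussian kernel space. Their analysis follows Nandan et al. [3] and compares the objective on the vertices with the objective on all data. It does not determine how many points are needed, or how this number depends on the pinball parameter and the class imbalance. We study this question for all selection and reweighting rules at once.

A weighted subset that preserves an objective within a factor $1\pm\rho$ is called a coreset. Sampling constructions are known for general losses [4] and for regularized classifiers [5, 6]. For the pinball loss one can also use row sampling [7] or the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [8]. After polynomial approximation of the kernel, the best bound we know from these methods is $(\rho^2\theta)^{-1}$ up to logarithms.

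For linear classifiers in fixed dimension, the optimal size for additive error $\eta$ is $\eta^{-2d/(d+3)}$ up to logarithms [9, 10]. That result does not cover the Gaussian kernel. The extension of low-dimensional SVM summaries to kernels was raised in [11].

Our results, for fixed dimension and kernel width, are as follows.

1. Every dataset in $[0,1]^d$ with two nonempty classes has a coreset of $(\rho^2\theta)^{-d/(d+2)}$ points, up to a factor polylogarithmic in $C/(p\rho)$. No density or margin assumption is needed.
2. When $\rho_0\theta^{(d-1)/6}\le\rho\le\rho_0$, no selection rule improves this worst-case bound by more than the polylogarithmic factor.
3. For a fixed small $\rho$, the hinge loss ($\tau=0$) needs a number of points that grows polynomially with $C$ and $1/p$ in the worst case. For any fixed $\tau>0$, polylogarithmically many points suffice.

Section 2 recalls pin-SVM and two published tools. Section 3 constructs the reduced training set. Section 4 proves both bounds, Sect. 5 compares them with earlier methods, and Sect. 6 concludes.

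## 2 Related works

Let $(\mathbf x_i,y_i)\in[0,1]^d\times\{\pm1\}$, $1\le i\le N$, be the data, with repetitions allowed. Let $\phi$ be the feature map of $K(\mathbf x,\mathbf x')=\exp(-|\mathbf x-\mathbf x'|^2/2\sigma^2)$. With $u_+=\max\{u,0\}$, the pinball loss is

$$L_\tau(u)=u_++\tau(-u)_+=(1+\tau)u_+-\tau u .$$

The pin-SVM objective and its version with weights $\beta_i\ge0$ are

$$F_1(\mathbf w,b)=\tfrac12\|\mathbf w\|^2+\frac CN\sum_i L_\tau\big(1-y_i(\mathbf w^T\phi(\mathbf x_i)+b)\big),$$

$$F_2(\mathbf w,b)=\tfrac12\|\mathbf w\|^2+\frac CN\sum_i \beta_iL_\tau\big(1-y_i(\mathbf w^T\phi(\mathbf x_i)+b)\big).$$

In [1, 3], the points with $\beta_i>0$ are chosen so that every $\phi(\mathbf x_i)$ is within squared distance $\varepsilon$ of the convex hull of the chosen points of its class. Theorem 4 of [1] states that minimizing $F_2$ then loses at most $2C\sqrt{C\varepsilon}$ in $F_1$. The corresponding result in [3] has an additional dual feasibility hypothesis. Our proofs use neither statement.

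We use the following two results.

**Partial coloring (Lovett and Meka [12]).** Let $\mathbf v_j\in\mathbb R^k$ and $c_j\ge0$ be finitely many vectors and numbers with $\sum_j e^{-c_j^2/16}\le k/16$. Then some $\boldsymbol\zeta\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\boldsymbol\zeta^T\mathbf v_j|\le c_j|\mathbf v_j|$ for all $j$.

In [12] these coordinates are arbitrarily close to $\pm1$, and compactness gives the form above.

**Polynomial Yomdin–Gromov lemma (Binyamini and Novikov [13]).** For every $d$ there is a constant $A$ with the following property. Let $n,r\ge2$ be integers and let $Q$ be a real polynomial of degree at most $n$. Then $\{\mathbf x\in[0,1]^d:Q(\mathbf x)\le0\}$ is the union of the images of at most $(nr)^A$ maps $h:(0,1)^d\to\mathbb R^d$ of class $C^r$. Their coordinates satisfy $|\partial^\alpha h_j|\le\alpha!$ for all $|\alpha|\le r$.

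Several other ideas are borrowed. The map in Lemma 1 adapts the parametrization of convex surfaces and monotone maps in [14, 15]. Repeated coloring is a standard way to build coresets [16]. Lemma 3 uses well-conditioned bases as in [17], and polynomial approximation of smooth charts as in [18]. The lower bound uses the Fourier method of Beck and Montgomery [19, 20].

## 3 Relative-error training set reduction

### 3.1 Reduced training set

**Definition 1 ($\rho$-coreset).** Weights $\beta_i\ge0$ form a $\rho$-coreset if

$$|F_2(\mathbf w,b)-F_1(\mathbf w,b)|\le\rho F_1(\mathbf w,b)\quad\text{for all }\mathbf w,b .$$

Its size $M$ is the number of nonzero weights.

Throughout, $0\le\tau\le1$, $C\ge1$, and the smaller class contains $pN>0$ points. We put

$$\lambda=\min\{1/C,\sqrt{p/C}\},\qquad \theta=\max\{\tau,\lambda\}.$$

Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\sigma$. We write $\nu(f)=\int f\,d\nu$ and $\|f\|_\infty=\max_{[0,1]^d}|f|$. The space of polynomials of total degree at most $m$ is $\mathcal P_m$. A *reduction* of a finitely supported probability measure $\nu$ is a probability measure whose support is contained in that of $\nu$.

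### 3.2 Construction

#### 3.2.1 Group the points

The first lemma groups points on which the positive parts of many functions are close in mean square. The bound is proportional to the mean of the positive parts, which is what makes a relative error possible.

**Lemma 1.** Let $\mathcal E$ be a finite family of $C^2$ functions on $[0,1]^d$ whose gradients and Hessians have norm at most $B$. Let $\pi_f\ge0$ for $f\in\mathcal E$, and let $H>0$ and $g\ge1$. The set $\{\mathbf z:\sum_f\pi_ff(\mathbf z)_+\le H\}$ can be divided into at most $g$ groups so that any $\mathbf z,\mathbf z'$ in one group satisfy

$$\sum_f\pi_f\big(f(\mathbf z)_+-f(\mathbf z')_+\big)^2\le16\,dBH\,g^{-2/d}. \tag{1}$$

*Proof.* On this set define

$$T(\mathbf z)=2\mathbf z+\frac1{BH}\sum_f\pi_ff(\mathbf z)_+\nabla f(\mathbf z)\in[-1,3]^d .$$

Put $\Delta=\mathbf z-\mathbf z'$. The difference $f(\mathbf z)-f(\mathbf z')$ is within $B|\Delta|^2/2$ of both $\nabla f(\mathbf z)^T\Delta$ and $\nabla f(\mathbf z')^T\Delta$. Since $(u_+-v_+)^2\le(u_+-v_+)(u-v)$, we obtain

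$$\big(f(\mathbf z)_+-f(\mathbf z')_+\big)^2\le\big(f(\mathbf z)_+\nabla f(\mathbf z)-f(\mathbf z')_+\nabla f(\mathbf z')\big)^T\Delta+\tfrac B2\big(f(\mathbf z)_++f(\mathbf z')_+\big)|\Delta|^2 .$$

Summing with the weights $\pi_f$ bounds the left side of Eq. (1) by

$$BH\big[(T(\mathbf z)-T(\mathbf z'))^T\Delta-|\Delta|^2\big]\le\tfrac14BH\,|T(\mathbf z)-T(\mathbf z')|^2 .$$

Divide $[-1,3]^d$ into $\lfloor g^{1/d}\rfloor^d$ equal cubes, whose side is at most $8g^{-1/d}$. Group the points according to the cube containing $T(\mathbf z)$. ■

#### 3.2.2 Delete and reweight the points

**Lemma 2.** Let $m\ge2$ and $\eta,\kappa\in(0,1/2]$. Every finitely supported probability measure $\nu$ on $[0,1]^d$ has a reduction $\nu'$ with at most

$$(\eta^2\kappa)^{-d/(d+2)}\big(m\log(1/\eta\kappa)\big)^{O(1)}$$

points such that

$$|\nu'(f_+)-\nu(f_+)|\le\eta\big(\nu(f_+)+\kappa\|f\|_\infty\big)\quad\text{for all }f\in\mathcal P_m. \tag{2}$$

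*Proof.* Let $\mathcal E$ be an $(\eta\kappa/8)$-net in the unit ball of $(\mathcal P_m,\|\cdot\|_\infty)$, with $\log|\mathcal E|\le(m+1)^d\log(24/\eta\kappa)$. Put $s_f=\nu(f_+)+\kappa$. By approximation and homogeneity, it suffices to obtain error at most $\eta s_f/2$ for each $f\in\mathcal E$. By Markov's polynomial inequality, Lemma 1 applies with $B=4dm^4$.

Divide $[0,1]^d$ into $k_0=\lceil4\sqrt dB/\eta\kappa\rceil^d$ equal cubes, and move the mass of each occupied cube to one of its support points. This costs at most $\eta s_f/4$.

We now work in rounds. The current weights fall into $J=1+\lceil\log_2(k_0/\kappa)\rceil$ classes. The first class contains the weights up to $\kappa/k_0$, and the others are the successive dyadic intervals. Fix $M_0\ge128$, to be chosen below. While more than $JM_0$ points remain, take the largest class.

Let this class have points $\mathbf z_1,\dots,\mathbf z_k$, weight vector $\boldsymbol\omega=(\omega_i)$ and upper endpoint $\bar\omega$. Then $k>M_0$. Assume inductively that the error so far is at most $\eta s_f/2$. It follows that

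$$k\bar\omega\le2,\qquad \bar\omega\sum_if(\mathbf z_i)_+\le4s_f\quad(f\in\mathcal E). \tag{3}$$

For a dyadic class this holds because $\bar\omega\le2\omega_i$. For the first class it holds because $k\bar\omega\le\kappa$. Put $\mathbf v_f=(\omega_if(\mathbf z_i)_+)_{i\le k}$.

Take any $\pi_f\ge0$ with $\sum_f\pi_fs_f=1$. By Eq. (3), at most $k/128$ points have $\sum_f\pi_ff(\mathbf z_i)_+>H$, where $H=512/(k\bar\omega)$. Call these points exceptional, and group the others by Lemma 1 with $g=k/128$.

Let $\Pi$ be the orthogonal projection onto the vectors that vanish at the exceptional points and are orthogonal to the restriction of $\boldsymbol\omega$ to each group. Its kernel has dimension at most $k/64$ and contains $\boldsymbol\omega$. Subtracting from $f_+$ its value at one representative of each group does not change $\Pi\mathbf v_f$. Therefore

$$\sum_f\pi_f\,\mathbf v_f^T\Pi\mathbf v_f\lesssim k\bar\omega^2BHk^{-2/d}\lesssim Bk^{-1-2/d}.$$

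Apply the minimax theorem to the simplex of all such $\pi$ and the compact convex set of symmetric matrices

$$\{G:\ 0\preceq G\preceq I,\ \operatorname{tr}(I-G)\le k/64,\ G\boldsymbol\omega=0\}.$$

We obtain a single $G$ in this set with $\mathbf v_f^TG\mathbf v_f\lesssim Bk^{-1-2/d}s_f$ for all $f\in\mathcal E$.

At most $k/32$ eigenvalues of $G$ are below $1/2$. Let $E$ be the orthogonal projection onto the remaining eigenspaces. Then $E\boldsymbol\omega=0$ and $|E\mathbf v_f|^2\le2\mathbf v_f^TG\mathbf v_f$.

Apply partial coloring with $c_j=0$ on a basis of $\ker E$, and with $c_j=4\sqrt{\log|\mathcal E|}$ on the vectors $E\mathbf v_f$. Its hypothesis holds because $k/32+1\le k/16$. The resulting vector satisfies $\boldsymbol\zeta=E\boldsymbol\zeta$. After a possible change of sign, at least $k/4$ of its coordinates equal $-1$.

Replace $\omega_i$ by $\omega_i(1+\zeta_i)$. The weights remain nonnegative and their sum is unchanged. Since $s_f\ge\kappa$, the integral of $f_+$ changes by

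$$|\boldsymbol\zeta^T\mathbf v_f|\lesssim s_f\Big(\frac{B\log|\mathcal E|}{\kappa M_0^{1+2/d}}\Big)^{1/2}. \tag{4}$$

Each round deletes at least a fraction $1/(4J)$ of all points, so there are at most $R=\lceil4J\log k_0\rceil$ rounds. Choose $M_0$ to be a sufficiently large constant times

$$\big(R^2B\log|\mathcal E|/\eta^2\kappa\big)^{d/(d+2)}.$$

Then the change in Eq. (4) is at most $\eta s_f/(4R)$. This maintains the induction, and at most $JM_0$ points remain at the end. ■

#### 3.2.3 Pass to the pinball loss and the Gaussian kernel

Equation (2) involves the size of a function on the whole cube. The pinball loss controls its size only on the data, and elsewhere the function can be much larger. We therefore cover the data by a few charts on which the loss does control the function.

**Lemma 3.** Let $0<\rho\le1/2$. Every finitely supported probability measure $\nu$ on $[0,1]^d$ has a reduction $\nu'$ with at most

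$$(\rho^2\theta)^{-d/(d+2)}\log^{O(1)}(2/\rho\lambda)$$

points such that, for every $u(\mathbf x)=c+\mathbf w^T\phi(\mathbf x)$ with $c\in\mathbb R$,

$$|\nu'(L_\tau u)-\nu(L_\tau u)|\le\rho\big(\nu(L_\tau u)+\lambda\|\mathbf w\|\big). \tag{5}$$

*Proof.* Put $\eta=\rho/40$. The $j$th derivative of $\phi$ in a unit direction has squared norm $(2j-1)!!/\sigma^{2j}\le2^jj!/\sigma^{2j}$. By Taylor's theorem, there is an integer $n\ge2$ with $n=O(\log(2/\rho\lambda))$ such that every $u$ is within $\eta\lambda\|\mathbf w\|$ of some $P\in\mathcal P_n$ on the cube.

*An envelope.* Let $D=\dim\mathcal P_n$, and give $\mathcal P_n$ the norm

$$\|P\|_*=\tau\nu(|P|)+\lambda\|P\|_\infty .$$

Choose an Auerbach basis $P_1,\dots,P_D$. Thus $\|P_j\|_*=1$, and every coefficient of $P$ in this basis has absolute value at most $\|P\|_*$. Put $Q=D\sum_jP_j^2$. On the cube,

$$|P|\le\sqrt Q\,\|P\|_*,\qquad \tfrac12\le\sqrt Q\le D/\lambda,\qquad \nu(\sqrt Q)\le D^{3/2}/\theta. \tag{6}$$

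The first inequality is Cauchy–Schwarz. Taking $P=1$ in it gives the lower bound on $\sqrt Q$. The other bounds follow from $\lambda\|P_j\|_\infty\le1$ and $\theta\nu(|P_j|)\le1$.

*Charts.* Assign each support point $\mathbf x$ the power of two $t$ with $t/2<\sqrt{Q(\mathbf x)}\le t$. There are $O(\log(D/\lambda))$ possible values. For each of them, apply the Yomdin–Gromov lemma to $Q-t^2$.

Divide the domain of each chart $h$ into cubes of side $1/d$. On each such cube, the Taylor polynomial $\tilde h$ of degree $r-1$ at the center is within $2^{-r}$ of $h$ in every coordinate. A polynomial $P\in\mathcal P_n$ has Lipschitz constant at most $e^{O(n)}\|P\|_\infty$ on $[-1,2]^d$. Hence some $r=O(\log(2/\rho\lambda))$ ensures that

$$|P\circ h-P\circ\tilde h|\le\eta\lambda\|P\|_\infty\le\eta\|P\|_*. \tag{7}$$

The entire image of $h$ lies in $\{Q\le t^2\}$. By Eqs. (6) and (7), the polynomial $P\circ\tilde h$ is therefore bounded by $2t\|P\|_*$ on its whole cube. Its degree is at most $nr$.

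*Reduction in each chart.* Assign every support point to one small cube at its level $t$, and choose a preimage of the point there. This divides the support into $\log^{O(1)}(2/\rho\lambda)$ parts $S$, with levels $t_S$ satisfying

$$\sum_S\nu(S)t_S\le2D^{3/2}/\theta .$$

Rescale each small cube to $[0,1]^d$. Apply Lemma 2 to the normalized measure on the preimages, with $m=nr$ and $\kappa=\theta/(4D^{3/2})$. Map the results back by $h$ and combine them with masses $\nu(S)$ to obtain $\nu'$.

Summing Eq. (2) over the parts and using Eq. (7) gives

$$|\nu'(P_+)-\nu(P_+)|\le\eta\big(\nu(P_+)+4\|P\|_*\big).$$

Apply this to $P$ and $-P$. Since $\tau|P|\le L_\tau P$,

$$|\nu'(L_\tau P)-\nu(L_\tau P)|\le9\eta\big(\nu(L_\tau P)+\lambda\|P\|_\infty\big). \tag{8}$$

*Return to the kernel.* If $u$ has no zero on the cube, shift it by a constant until it first has one. This leaves the left side of Eq. (5) unchanged, because both measures have mass one, and it does not increase the right side. We may thus assume $\|u\|_\infty\le2\|\mathbf w\|$.

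The approximating polynomial then has $\|P\|_\infty\le3\|\mathbf w\|$. As $L_\tau$ is 1-Lipschitz, Eq. (8) bounds the left side of Eq. (5) by $38\eta(\nu(L_\tau u)+\lambda\|\mathbf w\|)$. ■

#### 3.2.4 Algorithm description

The construction is applied to each class separately.

**Algorithm 1: Training set reduction**

- Step 1. Form the envelope $Q$ for the uniform measure on the class.
- Step 2. Divide the points by the size of $Q$ and by the charts of its sublevel sets.
- Step 3. In each chart, run the deletion rounds of Lemma 2.
- Step 4. Multiply the resulting probabilities by the class size to obtain the weights $\beta_i$.

We bound the size of the output and make no claim about running time.

## 4 Performance analysis

**Theorem 1.** For $0<\rho\le1/2$, every dataset in $[0,1]^d$ with two nonempty classes has a $\rho$-coreset of size

$$M\le(\rho^2\theta)^{-d/(d+2)}\log^{O(1)}(C/p\rho).$$

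Any minimizer of the corresponding $F_2$ has $F_1$-value at most $\frac{1+\rho}{1-\rho}\min F_1$.

*Proof.* Pair the $pN$ points of the smaller class with distinct points of the other class. Feature vectors are at distance at most $\sqrt2$, so each pair has total loss at least $2-\sqrt2\|\mathbf w\|$. If $\|\mathbf w\|\le1$, this gives

$$F_1/C\ge\|\mathbf w\|^2/(2C)+p/2\ge\sqrt{p/C}\,\|\mathbf w\|.$$

If $\|\mathbf w\|>1$, then $F_1/C\ge\|\mathbf w\|/(2C)$. In both cases $\lambda\|\mathbf w\|\le2F_1/C$.

Apply Lemma 3 to each class with accuracy $\rho/3$, and average the two inequalities with the class fractions. This gives

$$|F_2-F_1|\le\tfrac\rho3\big(F_1+C\lambda\|\mathbf w\|\big)\le\rho F_1 .$$

The size bound follows from $\lambda\ge p/C$. The statement about minimizers follows from Definition 1. ■

**Corollary 1 (online updating).** If $N$ and $p$ are known in advance, such a coreset can be built in one pass. The number of points stored, including the output, exceeds the bound of Theorem 1 by a factor at most $\log^{O(1)}N$.

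*Proof.* We use merge-and-reduce [21]. For each class, keep at most one reduced measure for each block length $2^j$. When two blocks have the same length, average their measures and apply Lemma 3 with accuracy $\rho'=\rho/(6\lceil\log_2N\rceil)$.

The quantity $\nu(L_\tau u)+\lambda\|\mathbf w\|$ is affine in $\nu$, and each reduction changes it by a factor in $1\pm\rho'$. Each point passes through at most $\log_2N$ reductions. The mixture of the final blocks, weighted by their lengths, therefore satisfies Eq. (5) with accuracy $\rho/3$. ■

For the lower bound we use classifiers whose margin is violated on a thin piece of a spherical shell. We first estimate the Fourier transform of the violation, with the convention $\hat\chi(\boldsymbol\xi)=\int e^{-i\boldsymbol\xi^T\mathbf z}\chi(\mathbf z)\,d\mathbf z$.

**Lemma 4.** For $0<a\le\ell\le1/100$, put

$$q(\mathbf z)=a^2-(z_1-2|\mathbf z|^2)^2-(a/\ell)^2|\mathbf z|^2,\qquad \chi=q_+ .$$

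Then $\int\chi\asymp a^3\ell^{d-1}$. Moreover, there is $\Lambda=\Lambda(d)\ge2$ such that

$$\mathbb E\,|\hat\chi(U\boldsymbol\xi/t)|^2\gtrsim a^{d+5}\ell^{d-1}\quad\text{whenever }|\boldsymbol\xi|\le1/(4a). \tag{9}$$

Here $U$ is a uniformly random orthogonal matrix, and $t$ is independent and uniform on $[1,\Lambda]$.

*Proof.* Write $\mathbf z=(z_1,\mathbf z')$ and $s=z_1-2|\mathbf z|^2$. When $d=1$, the primed variables are absent. The support of $\chi$ lies in $\{|\mathbf z|\le\ell,\ |s|\le a\}$, and $\partial s/\partial z_1\in[1/2,3/2]$ for $|z_1|\le1/8$. For fixed $\mathbf z'$, the support is thus contained in an interval of length $4a$.

If $|\mathbf z'|\le\ell/4$, then $s$ has a zero with $0\le z_1\le\ell/8$. Within distance $a/8$ of this zero we have $q\ge a^2/2$, so $\int\chi\,dz_1\ge a^3/8$. Together with $\chi\le a^2$, this proves the estimate of $\int\chi$.

For $|\xi_1|\le1/(4a)$, define

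$$W(\mathbf z')=\int e^{-i\xi_1z_1}\chi(z_1,\mathbf z')\,dz_1 .$$

The phase varies by at most $1$ on the support. Hence $|W|\gtrsim a^3$ when $|\mathbf z'|\le\ell/4$, while $W=0$ when $|\mathbf z'|\ge\ell$.

Use $s$ as the variable of integration. The inverse map $z_1=Z(s,\mathbf z')$ has bounded first and second derivatives, and

$$W=\int_{-a}^ae^{-i\xi_1Z}\big(a^2-s^2-(a/\ell)^2(Z^2+|\mathbf z'|^2)\big)_+\,\partial_sZ\,ds .$$

Differentiating the three factors gives $|\nabla W|\lesssim a^3(|\xi_1|+1/\ell)$ almost everywhere. Plancherel's theorem in $\mathbf z'$ now yields

$$\int|\hat\chi|^2d\boldsymbol\xi'\gtrsim a^6\ell^{d-1},\qquad \int|\boldsymbol\xi'|^2|\hat\chi|^2d\boldsymbol\xi'\lesssim a^6\ell^{d-1}(|\xi_1|+1/\ell)^2 .$$

By Chebyshev's inequality, the first estimate remains valid when $|\boldsymbol\xi'|$ is restricted to be at most a large constant times $|\xi_1|+1/\ell$. Integrating over $\xi_1\in[r,2r]$, we find a constant $\Lambda\ge2$ such that

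$$\int_{r\le|\boldsymbol\xi|\le\Lambda r}|\hat\chi|^2\gtrsim ra^6\ell^{d-1}\quad\text{for }\frac1{2\ell}\le r\le\frac1{8a}. \tag{10}$$

Now fix $|\boldsymbol\xi|\le1/(4a)$ and put $r=|\boldsymbol\xi|/\Lambda$. If $r\ge1/(2\ell)$, the vector $U\boldsymbol\xi/t$ has density $\asymp r^{-d}$ on the annulus in Eq. (10). The expectation in Eq. (9) is then $\gtrsim r^{1-d}a^6\ell^{d-1}\ge a^{d+5}\ell^{d-1}$.

If $r<1/(2\ell)$, then $|U\boldsymbol\xi/t|\le1/\ell$ whenever $t\ge\Lambda/2$. At these frequencies $|\hat\chi|\ge\cos(1)\int\chi$. The expectation is then $\gtrsim a^6\ell^{2d-2}\ge a^{d+5}\ell^{d-1}$. ■

**Theorem 2.** There is $\rho_0=\rho_0(d,\sigma)\in(0,1/2]$ with the following property. Let $\tau\in[0,1]$, $C\ge1$ and $0<\rho\le\rho_0$, and let $p\in(0,1/2]$ be rational. There is a dataset in $[0,1]^d$, with smaller class fraction $p$, for which every $\rho$-coreset has size

$$M\gtrsim\min\big\{(\rho^2\theta)^{-d/(d+2)},\ \theta^{-d/3}\big\}.$$

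*Proof.* Increasing $\rho$ only weakens Definition 1. We may therefore assume that $\rho=\rho_0v$ with $\theta^{(d-1)/6}\le v\le1$. Put

$$a=\tfrac1{100}(v^2\theta)^{1/(d+2)}.$$

For $d\ge2$, define $\ell$ by $(100a)^3(100\ell)^{d-1}=\theta$. For $d=1$ we have $v=1$ and take $\ell=a$. The range of $v$ gives $a\le\ell\le1/100$, and

$$a^3\ell^{d-1}\asymp\theta,\qquad a^{d+5}\ell^{d-1}\asymp v^2\theta^2. \tag{11}$$

It suffices to prove $M\gtrsim a^{-d}$. All constants in the argument below are independent of $\rho_0$.

*The dataset.* Place all negative points at $\mathbf e=(1,0,\dots,0)$. Place the positive points on a uniform grid in $\Omega=[0,1/(8\sqrt d)]^d$. Use repetitions so that the negative fraction is $p$.

The function $\psi(\mathbf x)=(1-2\mathbf e^T\mathbf x)K(\mathbf x,\mathbf 0)$ satisfies $\psi\asymp1$ on $\Omega$ and $-\psi(\mathbf e)\asymp1$. Given a $\rho$-coreset, define

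$$\nu=\frac1N\sum_{y_i=1}\psi(\mathbf x_i)\delta_{\mathbf x_i},\qquad \nu'=\frac1N\sum_{y_i=1}\beta_i\psi(\mathbf x_i)\delta_{\mathbf x_i},\qquad \mu=\nu'-\nu .$$

As the grid is refined, $\nu$ converges to a measure with density $O(1)$ on $\Omega$. We will twice require the grid to be sufficiently fine. Neither requirement depends on the coreset.

*Consequences of the coreset property.* Testing $\mathbf w=0$ and $b=\pm1$ shows that the total weight of each class is preserved within a factor $1\pm\rho$. In particular, $\nu'(1)\gtrsim1$.

Let $g\in\mathcal P_4$ have coefficients $O(1)$, and let $0<\gamma\lesssim1$. The functions $\mathbf x^\alpha K(\mathbf x,\mathbf 0)$ belong to the kernel space, since they are spanned by derivatives of $\phi$ at $\mathbf 0$. We can thus take $b=1$ and $\mathbf w^T\phi=-\gamma\psi g$, with $\|\mathbf w\|\lesssim\gamma$.

A positive point then has loss $\gamma\psi L_\tau(g)$. A negative point has loss $L_\tau(u_0)$, where $u_0=2-\gamma\psi(\mathbf e)g(\mathbf e)$. Definition 1 and the estimate on the negative weight give

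$$\gamma|\mu(L_\tau g)|\lesssim\rho\big(\gamma^2/C+\gamma\nu(L_\tau g)+pL_\tau(u_0)\big). \tag{12}$$

Every such $g$ is a difference of two polynomials of the same kind that are nonnegative on $\Omega$. Applying Eq. (12) to both with $\gamma=1$ gives

$$|\mu(g)|\lesssim\rho. \tag{13}$$

*The test classifiers.* Take $g(\mathbf x)=q(tU(\mathbf x-\mathbf c))$, with $q$, $t$ and $U$ as in Lemma 4 and $|\mathbf c|\le1/4$. These polynomials have coefficients $O(1)$, so they are uniformly Lipschitz on $\Omega$. On a sufficiently fine grid, Lemma 4 and Eq. (11) give $\nu(g_+)\lesssim\theta$ for all of them. Hence $\nu(L_\tau g)\lesssim\theta+\tau\lesssim\theta$.

Since $|tU(\mathbf e-\mathbf c)|\ge3/4$, we also have $g(\mathbf e)\le a^2-(3/8)^2\le-1/8$. We choose $\gamma$ in two cases.

- If $p\ge1/C$, take $\gamma=2/(\psi(\mathbf e)g(\mathbf e))\asymp1$. Then $u_0=0$ and $\gamma^2/C\lesssim\gamma\lambda$.
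- If $p<1/C$, take $\gamma=\sqrt{pC}$. Then $L_\tau(u_0)\lesssim1$ and $\gamma^2/C=p=\gamma\lambda$.

In either case Eq. (12) gives $|\mu(L_\tau g)|\lesssim\rho\theta$. Using $(1+\tau)g_+=L_\tau g+\tau g$ and Eq. (13), we conclude that

$$|\mu(g_+)|\lesssim\rho\theta .$$

For $|\mathbf c|>1/4$, the support of $g_+$ misses $\Omega$ and $\mu(g_+)=0$. Integrate $|\mu(g_+)|^2$ over $\mathbf c\in\mathbb R^d$, apply Plancherel's theorem, and average over $U$ and $t$. Equations (9) and (11) give

$$v^2\theta^2\int_{|\boldsymbol\xi|\le1/(4a)}|\hat\mu|^2\lesssim\rho^2\theta^2,\qquad\text{that is,}\qquad\int_{|\boldsymbol\xi|\le1/(4a)}|\hat\mu|^2\lesssim\rho_0^2. \tag{14}$$

*A small support contradicts Eq. (14).* Put $R=1/(4a\sqrt d)$. Let $\Phi$ be the product Fejér kernel with $\hat\Phi(\boldsymbol\xi)=\prod_j(1-|\xi_j|/R)_+$. It satisfies $\Phi\ge0$, $\int\Phi=1$ and $\Phi(\mathbf 0)\asymp a^{-d}$. It defines a seminorm on signed measures, and

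$$\|\mu\|_\Phi^2:=\iint\Phi(\mathbf x-\mathbf x')\,d\mu\,d\mu\le\int_{|\boldsymbol\xi|\le1/(4a)}|\hat\mu|^2 .$$

On a sufficiently fine grid, $\|\nu\|_\Phi\lesssim1$. The measure $\nu'$ is nonnegative and has at most $M$ atoms. Keeping only the diagonal terms and applying Cauchy–Schwarz gives

$$\|\nu'\|_\Phi^2\ge\Phi(\mathbf 0)\,\nu'(1)^2/M\gtrsim a^{-d}/M .$$

If $M$ is less than a sufficiently small constant times $a^{-d}$, the triangle inequality gives $\|\mu\|_\Phi\ge1$. This contradicts Eq. (14) once $\rho_0$ is small enough. ■

## 5 Comparison with earlier methods

Our comparison is theoretical. We first count the vertices of the hull used in [1]. Suppose that $\phi(\mathbf x)$ is within squared distance $\varepsilon\le1/16$ of a convex combination of vertices. Taking the inner product with $\phi(\mathbf x)$ shows that some vertex $\mathbf x_t$ has $K(\mathbf x,\mathbf x_t)\ge1-\sqrt\varepsilon$. This vertex lies within distance $O(\varepsilon^{1/4})$ of $\mathbf x$, so a sufficiently fine grid requires $\gtrsim\varepsilon^{-d/4}$ vertices.

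Since $\min F_1\le C$, the stated error $2C\sqrt{C\varepsilon}$ can be at most $\rho\min F_1$ only if $\varepsilon\le\rho^2/(4C)$. This gives the first row of Table 1. The next two rows are what the cited methods give after polynomial approximation of the kernel.

**Table 1** Number of retained points for fixed $d$ and $\sigma$, with constants and logarithmic factors omitted

| Method | Number of points |
|---|---|
| Kernel convex hull [1], tuned as above | at least $(C/\rho^2)^{d/4}$ on a fine grid, for every $\tau$ |
| $\ell_1$ sparsification [7, 8], $\tau>0$ | at most $(\rho\tau)^{-2}$ |
| Sensitivity sampling [4], using Eq. (6) | at most $(\rho^2\theta)^{-1}$ |
| Theorem 1 | at most $(\rho^2\theta)^{-d/(d+2)}$ |
| Any $\rho$-coreset with $\rho_0\theta^{(d-1)/6}\le\rho\le\rho_0$ | at least $(\rho^2\theta)^{-d/(d+2)}$ in the worst case |

The datasets in [1] have twelve features. For $d=12$ and $p\ge1/C$, the exponent of $C/\rho^2$ falls from $3$ for the hull to $6/7$. If also $\tau\ge1/C$, the dependence on $C$ is only polylogarithmic.

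## 6 Conclusion

For the Gaussian pin-SVM with fixed dimension and kernel width, we have determined the worst-case size of a $\rho$-coreset when $\rho_0\theta^{(d-1)/6}\le\rho\le\rho_0$. It is $(\rho^2\theta)^{-d/(d+2)}$, up to a factor polylogarithmic in $C/(p\rho)$. Apart from that factor, the pinball parameter, the regularization and the class imbalance enter only through $\theta$.

For smaller $\rho$, both theorems remain valid but leave a gap. The lower bound concerns weighted subsets that preserve the whole objective, and it does not apply to subsets that only need to reproduce one minimizer. A fast implementation of the construction also remains open.
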